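# The Memory Cost of Local Differential Privacy for Heavy Hitter Detection in Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the most frequent item of a stream is a basic task in private data collection. Under local differential privacy (LDP), the known protocols with optimal accuracy keep about $\sqrt n$ bits on the server for $n$ reports. Recent systems keep only a few counters, and compensate by adapting the users' randomizers to those counters. What this saving must cost in accuracy has been unknown.

In this paper, we determine the tradeoff between accuracy, privacy and memory, with no limit on how the randomizers adapt. Suppose that one item is more likely than every other by a margin $\alpha$ at every time step. Finding it under $\epsilon$-LDP with $S$ bits of server memory takes
$$n=\widetilde\Theta\Big(\frac1{\alpha^2\epsilon^2}+\frac1{\alpha^3\epsilon^2S}\Big)$$
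reports. A small server therefore has error of order $n^{-1/3}$ rather than $n^{-1/2}$. This lower bound lets the item frequencies fluctuate over time. For exactly i.i.d. streams, we prove that matching the optimal rate within a constant factor still requires $(\epsilon^2n)^{1/2-o(1)}$ bits, and this exponent is tight. On the same streams, a trusted curator needs only $O(\log n)$ bits.

## 1 Introduction

In heavy hitter detection, users hold items from a large domain and a server wants the most frequent ones. When the server is not trusted, each item is randomized before it leaves the user's device. The server must then find a weak signal in a long stream of noisy reports that it cannot afford to store.

On the privacy side, the optimal frequency error on a domain of size $d$ is $\Theta(\sqrt{\log d/n}/\epsilon)$ [2]. Protocols with optimal or near-optimal error use $\widetilde O(\sqrt n)$ server memory [3, 4], even when only one item is wanted.

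On the memory side, Li et al. [1] proposed HG-LDP, which tracks the Top-$k$ items with $O(k)$ counters. Its server publishes its current state, and each user randomizes with respect to that state. They evaluate the resulting tradeoff between accuracy, privacy and memory experimentally. Their work raises the question of what the best possible tradeoff is, and in particular whether feedback can replace memory.

Known lower bounds do not answer this question. Adversarially ordered streams need $\Omega(1/\alpha)$ bits for error $\alpha$ [5], but they do so without privacy as well. For i.i.d. streams, the needle problem gives $nS=\Omega(1/\alpha^2)$ [6, 7]. This is vacuous here, because every LDP protocol already has $n=\Omega(1/\alpha^2)$.

In this paper, we prove memory lower bounds that are caused by local privacy itself. Two challenges stand in the way.

*Challenge (1): Adaptively aimed reports.* The standard bounds for detecting a planted coordinate [8, 9, 10] assume that fresh samples come from a fixed source. An LDP server chooses each randomizer after seeing earlier reports, and it can concentrate its precision on a few linear combinations of the frequencies.

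*Challenge (2): A distribution that can be reread.* In an i.i.d. stream, the frequencies of the cold items never change. A server that forgets a measurement can repeat it and obtain almost the same value. The cold items therefore cannot be treated as fresh noise.

**Contribution.** All our lower bounds hold for Top-1 and allow a new, adaptively chosen randomizer for every report.

- We determine the tradeoff, up to logarithmic factors, for streams with a persistent leader (Theorems 1 and 5). The smallest detectable margin is $\widetilde\Theta\big((\epsilon^2n)^{-1/2}+(\epsilon^2nS)^{-1/3}\big)$.
- For exactly i.i.d. streams, we show that optimal accuracy requires $(\epsilon^2n)^{1/2-o(1)}$ bits (Theorem 9 and Corollary 10). Thus the memory exponent of [3, 4] cannot be improved at the optimal rate, with any amount of feedback.
- A trusted curator solves the same instances with no more events and $O(\log n)$ bits (Theorem 2). This gives an unconditional exponential separation in memory between local and central privacy.

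For exactly i.i.d. streams we locate the memory threshold but not the whole curve below it. Section 6 states what remains open.

## 2 Preliminaries

### 2.1 Problem Statement

A stream consists of independent events $X_j\sim p_j$, for $j=1,\dots,n$, over a domain $\Omega$ of size $d$. An item $v^*$ is an *$\alpha$-leader* if
$$p_j(v^*)\ge p_j(v)+\alpha\qquad\text{for all }j\text{ and all }v\ne v^*.$$
A protocol *solves* a class of streams if it outputs the leader with probability at least $2/3$ on each of them.

The stream has *drift $\rho$* if some distribution $p$ satisfies $|p_j(v)-p(v)|\le\rho\,p(v)$ for all $j$ and $v$. Drift $0$ means that the stream is i.i.d.

Our lower bounds use the class $\mathsf{Top}(d,\rho)$. It consists of the streams with drift $\rho$, with all $p_j(v)\le2/d$, and with an $\alpha$-leader for $\alpha=1/(4d)$. The bounds extend to larger domains by adding unused items.

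Throughout, $\epsilon\le1$ and $S\ge1$. In the lower bounds, $d$ is even and sufficiently large, and $\epsilon\ge1/d$. The letters $c$ and $C$ denote positive absolute constants. Tildes hide factors polylogarithmic in $d/(\alpha\epsilon)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm{TV}$ for total variation distance.

### 2.2 Privacy and Memory Definitions

A randomizer $\mathcal R$ is *$\epsilon$-LDP* [11] if $\Pr[\mathcal R(v)\in E]\le e^\epsilon\Pr[\mathcal R(v')\in E]$ for all items $v,v'$ and all sets $E$.

**Definition ($(\epsilon,S)$-protocol).** The server keeps an $S$-bit state. At time $j$ it chooses an $\epsilon$-LDP randomizer, receives its output on $X_j$, and updates the state. After time $n$ it outputs an item. Each of these actions may depend on the state, the time, fresh coins and an unlimited public random string. Computation and report length are unrestricted.

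This is the sequentially interactive model with event-level privacy. It contains the schemes BGR, DSR, BDR and CNR of [1], when they are run without non-private warm-up data from the stream.

### 2.3 LDP Mechanisms

We use a standard frequency oracle. Fix a map $f:\Omega\to[q]\cup\{\bot\}$. Event $j$ is assigned a public random function $\sigma_j:[q]\cup\{\bot\}\to\{\pm1\}$, and its report $Y_j$ is the randomized response of $\sigma_j(f(X_j))$. Then
$$\mathbb E[Y_j\sigma_j(u)]=\tanh(\epsilon/2)\,p_j(f^{-1}(u)).$$
The server keeps the $q$ counters $\sum_jY_j\sigma_j(u)$ over a *window* of $O(\log(1/\beta)/(\alpha^2\epsilon^2))$ events. By Hoeffding's inequality, each counter estimates the average mass of $f^{-1}(u)$ in the window within $\alpha/10$, except with probability $\beta$.

Taking $f$ to be the identity finds the leader with $d$ counters and $O(n^*)$ events, where
$$n^*=\frac{\log d}{\alpha^2\epsilon^2}.$$
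This is the sample size at which the optimal error of [2] reaches $\alpha$.

We also use the following bound [12]. For a sequentially interactive $\epsilon$-LDP protocol, the KL divergence between the reports on i.i.d. streams from $p$ and from $p'$ is $O(n\epsilon^2\,\mathrm{TV}(p,p')^2)$. Hence solving $\mathsf{Top}(d,0)$ needs $n=\Omega(1/(\alpha^2\epsilon^2))$ with any amount of memory.

## 3 Baseline Schemes

### 3.1 A Local Scheme

**Algorithm.** The scheme combines hashing and bitwise decoding, as in [2, 3], with the device from [1] of mapping untracked items to $\bot$.

Let $\kappa=\lceil\log_2d\rceil$. Publicly hash $\Omega$ into $\lceil100\kappa/\alpha\rceil$ buckets, and process them in groups of $s=\Theta(S/\log(d/\alpha\epsilon))$. For each group:

1. Spend one window on each of the $\kappa$ bit positions. In each bucket, estimate the mass of the items with either value of that bit, and keep the heavier value. This gives one candidate per bucket.
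2. Spend one window on these candidates and the current champion. The item with the largest estimate becomes the champion.

The output is the last champion.

**Theorem 1.** *For $S\ge C\log(d/\alpha\epsilon)$, this $(\epsilon,S)$-protocol solves all streams with an $\alpha$-leader using*
$$n=\widetilde O\Big(\frac1{\alpha^2\epsilon^2}+\frac1{\alpha^3\epsilon^2S}\Big).$$

*Proof.* Choose $\beta$ so that all $O(\kappa^2/\alpha)$ estimates are accurate with probability $0.9$. Consider the $\kappa$ windows that decode the leader's bucket. In each, the expected mass of the other items in that bucket is at most $\alpha/(100\kappa)$. By Markov's inequality, it is at most $\alpha/2$ in all of them with probability $0.98$.

The leader has mass at least $\alpha$, so it is decoded correctly. It then wins every remaining comparison. There are $\widetilde O(1+1/(\alpha S))$ windows. ∎

### 3.2 A Trusted Curator

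**Theorem 2.** *For every $\rho$, a centrally $\epsilon$-differentially private algorithm solves $\mathsf{Top}(d,\rho)$ with $O(\log d/(\alpha^2\epsilon))$ events and $O(\log(d/\epsilon))$ bits.*

*Proof.* Compare each item in turn with the current champion, using $w=Cd\log d/\epsilon$ fresh events. Add two-sided geometric noise of scale $2/\epsilon$ to the difference of their counts, and keep the winner. Each event changes one difference by at most $2$, which gives privacy.

If one of the two items is the leader, its advantage has mean at least $\alpha w$ and variance at most $4w/d=16\alpha w$. By Bernstein's inequality and the tail of the noise, it loses with probability at most $d^{-2}$. A union bound finishes the proof. ∎

## 4 A Framework for Lower Bounds

### 4.1 Overview

The framework has two parts. The first replaces LDP reports by noisy linear measurements of a hidden vector. The second shows that a signal spread over many directions cannot pass through a small memory.

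Write $d=2m$ and $\Omega=[m]\times\{+,-\}$, and set
$$h=12\sqrt{\ln m},\qquad\eta=\frac1{100\ln m},\qquad\delta=\frac\eta{h^2}.$$
Call $x\in\mathbb R^m$ *admissible* if $\|x\|_\infty\le2h$ and $\|x\|_1\le2m$. Such a vector defines the distribution
$$p_x(i,\pm)=\frac1d\Big(1\pm\frac{x_i}{2h}\Big).$$

Our hard instances have the form $x=he_i+\sigma z$, with $i$ uniform in $[m]$, $z\sim\mathcal N(0,I)$ and $\sigma\le1$. We call $he_i$ the *spike* and $\sigma z$ the *background*.

Except with probability $O(m^{-3})$, we have $\|z\|_\infty\le h/4$ and $\|z\|_1\le3m/2$. In that case $x$ is admissible. Moreover, $(i,+)$ has mass at least $11/(8d)$ and every other item has mass at most $9/(8d)$, so $(i,+)$ is a $1/(4d)$-leader.

### 4.2 From Reports to Gaussian Measurements

A *sensing protocol* has $N$ stages. Stage $t$ has its own coins and knows the earlier messages $\Pi_{<t}$. It makes $\ell\le m^4$ adaptive queries $a_s\in\mathbb R^m$ and receives
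$$y_s=\langle a_s,x^t\rangle+g_s,$$
where the $g_s$ are independent standard Gaussians. It then posts an $S$-bit message $M_t$. The output is computed from the transcript $\Pi=(M_1,\dots,M_N)$.

The coins, queries and answers of a stage form its *record*. Within a stage, put $A_s=\sum_{r\le s}a_ra_r^\top$ and $A=A_\ell$. For an absolute constant $K$, every possible record must satisfy
$$\|a_s\|_\infty\le\frac K{hm}\ \text{ for all }s,\qquad A_{ii}\le\delta\ \text{ for all }i.\tag{1}$$

**Lemma 3.** *There is a batch size $n_0=\Theta(\eta m^2/\epsilon^2)$ with the following property. If $N=\lceil n/n_0\rceil\le m$, then every $(\epsilon,S)$-protocol with a fixed public string has a corresponding $N$-stage sensing protocol. Whenever the $t$-th batch of events has law $p_{x^t}$ with every $x^t$ admissible, their outputs agree up to total variation $o(1)$.*

*Proof.* Each report is produced exactly, by rejection sampling, from $O(1)$ expected measurements. The details are in Appendix A.1. ∎

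### 4.3 Diffuse Signals

Let $P,P_1,\dots,P_m$ be laws of an execution in which each record depends on the earlier stages only through $\Pi_{<t}$. We call this family *$\lambda$-diffuse* if the following holds in every stage and for every $\Pi_{<t}$.

- Under $P$, the record is generated by the coins and independent standard Gaussians $g_1,\dots,g_\ell$.
- Under $P_i$, the conditional law of $g_s$ given the past is instead $\mathcal N(hb_{s,i},1)$.
- The vector $b_s\in\mathbb R^m$ is determined by the coins and $g_{<s}$, and always satisfies
$$|b_s|\le|a_s|,\qquad\sum_sb_sb_s^\top\preceq A,\qquad\sum_sb_sb_s^\top\preceq\lambda I.\tag{2}$$

**Lemma 4.** *For a $\lambda$-diffuse family with $\lambda\ge1$, the laws of the transcript satisfy*
$$\frac1m\sum_i\mathrm{TV}(P_i^\Pi,P^\Pi)\le C\Big(\frac{N\lambda S\log^3m}m\Big)^{1/3}.$$

*Proof.* We approximate the $m$ likelihood ratios by a sub-Gaussian vector and bound how far an $S$-bit message can move its mean. The details are in Appendix A.2. ∎

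Both applications use the following vectors:
$$f_s^\lambda=\lambda(\lambda I+A_s)^{-1}a_s=\frac{\lambda(\lambda I+A_{s-1})^{-1}a_s}{1+\gamma_s},\qquad\gamma_s=a_s^\top(\lambda I+A_{s-1})^{-1}a_s.$$
By the Sherman–Morrison formula,
$$(1+\gamma_s)f_s^\lambda(f_s^\lambda)^\top=\lambda^2\big[(\lambda I+A_{s-1})^{-1}-(\lambda I+A_s)^{-1}\big].$$
The sum over $s$ telescopes to $\lambda A(\lambda I+A)^{-1}$. Hence both $f_s^\lambda$ and $\sqrt{1+\gamma_s}\,f_s^\lambda$ satisfy (2).

## 5 Memory Lower Bounds

### 5.1 Drifting Streams

**Construction.** The spike stays fixed, and each batch receives a fresh background: $x^t=he_i+\rho z^t$, with independent $z^t\sim\mathcal N(0,I)$. For $N\le m$, the stream lies in $\mathsf{Top}(d,\rho)$ with probability $1-o(1)$, with $p_{he_i}$ as the reference distribution.

**Theoretical Analysis.** The fresh background limits the useful precision in any one direction, however the queries are aimed.

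**Theorem 5.** *Let $0<\rho\le1$ and $S\le c\rho^2d/\log^3d$. Every $(\epsilon,S)$-protocol that solves $\mathsf{Top}(d,\rho)$ has*
$$nS=\Omega\Big(\frac{\rho^2}{\alpha^3\epsilon^2\log^4d}\Big).$$

*Proof.* We first show that $N=\Omega(\rho^2m/(S\log^3m))$. We may assume $N\le m$. By Lemma 3 and averaging over the public string, some sensing protocol finds $i$ with probability at least $0.6$.

Let $P_i$ be its law with spike $i$, and let $P$ be its law without a spike. In both, the backgrounds are integrated out. Under $P$, the output equals an independent uniform index with probability at most $1/m$. Therefore
$$\frac1m\sum_i\mathrm{TV}(P_i^\Pi,P^\Pi)\ge\frac12.\tag{3}$$

Put $\lambda=\rho^{-2}$. If $x^t\sim\mathcal N(\theta,I/\lambda)$, then given the past, $y_s$ is Gaussian with variance $1+\gamma_s$ and mean
$$a_s^\top(\lambda I+A_{s-1})^{-1}\Big(\lambda\theta+\sum_{r<s}a_ry_r\Big).$$
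Standardize $y_s$ using $\theta=0$. The result is standard Gaussian under $P$. Under $P_i$ it has mean $hb_{s,i}$, where $b_s=\sqrt{1+\gamma_s}\,f_s^\lambda$. So the family is $\lambda$-diffuse, and Lemma 4 together with (3) gives the bound on $N$.

For small $c$, the assumption on $S$ now forces $N\ge2$. Hence $n\ge(N-1)n_0\ge Nn_0/2$, which proves the theorem. ∎

Take $\rho=1$ and add the bound $n=\Omega(1/(\alpha^2\epsilon^2))$ from Section 2.3. The result matches Theorem 1 up to logarithmic factors over its whole range of $S$. Drift as small as $1/\mathrm{polylog}(d)$ gives the same tradeoff.

### 5.2 I.I.D. Streams

**Construction.** Now a single background $z\sim\mathcal N(0,I)$ serves all batches. Repeated measurements can reach very high precision, so the spike is no longer a diffuse signal.

We split the spike's effect in two. In directions that a stage measures coarsely, Lemma 4 hides it. The directions measured precisely are few, and there it can be mistaken for a small change of $z$. A sharp boundary between the two kinds of directions would itself be detectable, so we spread the transition over $J$ scales of precision.

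For an integer $J\ge1$, set
$$R=\lceil128\ln m\rceil,\qquad L=NRJ^2,\qquad\lambda_j=L^{2j-1},\qquad b_s=\frac1J\sum_{j=1}^Jf_s^{\lambda_j}.$$
We compare three ways of answering the queries.

| Law | Answer $y_s$ |
|---|---|
| Null $P$ | $\langle a_s,z\rangle+g_s$ |
| Hybrid $H_i$ | $\langle a_s,z\rangle+hb_{s,i}+g_s$ |
| True $T_i$ | $\langle a_s,z\rangle+ha_{s,i}+g_s$ |

**Theoretical Analysis.** By convexity, $b_s$ satisfies (2) with $\lambda=\lambda_J$. Applying Lemma 4 for each fixed $z$ gives
$$\frac1m\sum_i\mathrm{TV}\big(H_i^{z,\Pi},P^{z,\Pi}\big)\le\xi:=C\Big(\frac{NL^{2J}S\log^3m}m\Big)^{1/3}.\tag{4}$$

It remains to compare $H_i$ with $T_i$. Here we hide $z$ but reveal all the records $U_1,\dots,U_N$. For a record $U$ and a vector $w\in\mathbb R^m$, define
$$\mathrm{err}_i(U,w)=\sum_s\big(a_{s,i}-b_{s,i}-\langle a_s,w\rangle\big)^2,\qquad\Phi_i=\min_w\Big(|w|^2+\sum_t\mathrm{err}_i(U_t,w)\Big).$$
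Thus $\Phi_i$ measures how well one shift of the background explains the difference between the two laws.

**Lemma 6.** *For the laws of $(U_1,\dots,U_N)$, we have $\mathrm{KL}(H_i\|T_i)=\frac{h^2}2\,\mathbb E_{H_i}\Phi_i$.*

The next lemma is deterministic. It shows that using $J$ scales gains a factor $J^2$.

**Lemma 7.** *For any collection of $NR$ records there is a symmetric matrix $W$ with $\|W\|_F^2\le\delta m/J^2$ such that every record $U$ in the collection satisfies*
$$\sum_i\mathrm{err}_i(U,We_i)\le\frac{16\,\delta m}{J^2}.$$

Lemma 7 concerns an average coordinate, whereas under $H_i$ the records depend on $i$. We remove this dependence by finding each record, with high probability, among $R$ copies drawn without knowledge of $i$.

**Lemma 8.** $\displaystyle\frac1m\sum_i\mathbb E_{H_i}\Phi_i\le\frac{513N\delta}{J^2}+4N\delta\Big(\xi+\frac{3N}m\Big).$

These three lemmas are proved in Appendices A.3–A.5.

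**Theorem 9.** *Let $S\le d/\ln^{31}d$. Every $(\epsilon,S)$-protocol that solves the i.i.d. class $\mathsf{Top}(d,0)$ has*
$$n=\Omega\bigg(\frac1{\alpha^2\epsilon^2}\Big(\frac{\log(d/S)}{\log\log d}\Big)^2\bigg).$$

*Proof.* We have $m/S\ge\ln^{30}m$. Take
$$J=\Big\lfloor\frac{\ln(m/S)}{28\ln\ln m}\Big\rfloor,$$
so that $1\le J\le\ln m$. Suppose that $N\le c_1J^2/\eta$ for a small constant $c_1\le1/100$.

Then $N\le\ln^3m$ and $L\le\ln^7m$, and so $L^{2J}\le\sqrt{m/S}$. It follows that $\xi=O(\ln^{-3}m)$. Since $h^2\delta=\eta$, Lemmas 6 and 8 give
$$\frac1m\sum_i\mathrm{KL}(H_i\|T_i)=O(N\eta/J^2)=O(c_1).$$
The transcript is a function of the records. Pinsker's inequality, Jensen's inequality and (4) therefore give
$$\frac1m\sum_i\mathrm{TV}(T_i^\Pi,P^\Pi)\le O(\sqrt{c_1})+o(1).$$
The argument for (3) shows that the left side is at least $1/2$. This is a contradiction for small $c_1$.

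Hence $N>c_1J^2/\eta\ge2$, and $n\ge Nn_0/2=\Omega(J^2m^2/\epsilon^2)$. ∎

**Corollary 10.** *Every $(\epsilon,S)$-protocol that solves $\mathsf{Top}(d,0)$ with $n=O(n^*)$ events has*
$$S\ge d\cdot\exp\big(-O(\sqrt{\log d}\,\log\log d)\big)=(\epsilon^2n)^{1/2-o(1)}.$$
*With $O(n^*)$ events, $O(d\log n)$ bits suffice under LDP, and $O(\log n)$ bits suffice for a trusted curator.*

*Proof.* Either $S>d/\ln^{31}d$, or Theorem 9 gives $\log^2(d/S)=O(\log d\,(\log\log d)^2)$. The upper bounds are those of Section 2.3 and Theorem 2. ∎

## 6 Discussion

**Consequences for system design.** Consider any scheme with $O(k)$ counters, where $k\le d^{1-\Omega(1)}$. Whatever its randomizer and eviction rule, it cannot match the accuracy of a full histogram within a constant factor on all i.i.d. streams. With mild drift, it loses a polynomial factor. Our hard distributions are nearly uniform, so this is consistent with the good performance on skewed data reported in [1].

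**Unlimited memory between checkpoints.** The proofs use the memory bound only once every $n_0$ reports. The server may use unlimited memory in between, and may keep all its earlier checkpoints for free. Theorem 9 involves only $O(\log^3d)$ checkpoints.

**What remains open.** For exactly i.i.d. streams and $S\le d^{1-\Omega(1)}$, Theorem 9 exceeds $n^*$ by a factor $\log d/(\log\log d)^2$. This is enough to fix the memory exponent at the optimal rate. It does not exclude a small-memory i.i.d. protocol with a larger polylogarithmic overhead. We conjecture that the true penalty is polynomial, as it is with drift, but we have not proved this. We also leave approximate LDP and large $\epsilon$ open.

## 7 Related Work

**Private heavy hitters and memory.** The closest works are [1], which poses the tradeoff and uses feedback from the server, and [2, 3, 4], which give the upper bounds. Space separations between central privacy and no privacy are known under cryptographic assumptions [16], and unconditionally for user-level privacy under continual release [17]. To our knowledge, no earlier memory lower bound for heavy hitters separates the local model from the central one.

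**Inference with limited memory.** Lemma 4 extends the planted-coordinate bounds of Shamir [8] and Braverman et al. [9] to signal directions chosen adaptively within a stage; see also [10, 18]. Its sub-Gaussian step follows [13, 14], and its dyadic decomposition is the classical Rademacher–Menshov argument.

A spike in a Gaussian background is a standard hard instance for linear sketches [15]. Rejection sampling of local randomizers appears in [11, 2]. The averaging over scales in Lemma 7 is a matrix version of the logarithmic cutoff from planar potential theory. The extra copies in Lemma 8 are in the spirit of sprinkling arguments.

## 8 Conclusion

We determined the tradeoff between accuracy, privacy and memory for finding a persistent leader under LDP, up to logarithmic factors. We also showed that optimal accuracy on i.i.d. streams needs $(\epsilon^2n)^{1/2-o(1)}$ bits of server memory. Both bounds allow unlimited feedback, and neither applies to a trusted curator. The main remaining problem is the full curve for streams without drift.

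## A Appendices

A quantity indexed by $s$ is *predictable* if it is determined before the $s$-th answer. We use the following consequence of the exponential martingale. If the $c_s$ are predictable and $\sum_sc_s^2\le v$ always, then
$$\mathbb E\,e^{t\sum_sc_sg_s}\le e^{t^2v/2},\qquad\Pr\Big[\max_s\Big|\sum_{r\le s}c_rg_r\Big|\ge x\Big]\le2e^{-x^2/(2v)}.\tag{5}$$

### A.1 Proof of Lemma 3

**One report.** Let $Q_0$ be the law of $\mathcal R(X)$ for uniform $X$. Let $1+r_y(v)$ be the density of $\mathcal R(v)$ with respect to $Q_0$ at $y$. Privacy gives $|r_y(v)|\le e^\epsilon-1\le2\epsilon$, and the definition of $Q_0$ gives $\sum_vr_y(v)=0$.

For $X\sim p_x$, the report therefore has density $1+\mu_y$, where
$$\mu_y=\langle u_y,x\rangle,\qquad u_{y,i}=\frac{r_y(i,+)-r_y(i,-)}{2hd},\qquad\|u_y\|_\infty\le\frac\epsilon{hm}.$$
For admissible $x$, we have $|\mu_y|\le2/h$.

Fix a smooth, odd, $2\pi$-periodic function $\varphi(t)=\sum_{j\ge1}c_j\sin(jt)$ that equals $t$ on $[-1,1]$. Smoothness gives $\sum_j|c_j|j^4<\infty$. Put $c_*=\sum_j|c_j|$ and $K_0=\sqrt e\,c_*$. For large $m$, we have $K_0|\mu_y|\le1$.

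Repeat the following trial until it accepts.

1. Draw $y\sim Q_0$, and draw $j$ with probability $|c_j|/c_*$.
2. Make the query $K_0u_y$ exactly $j^2$ times, and let $\bar y$ be the average answer.
3. Accept $y$ with probability $(1+\zeta)/2$, where $\zeta=\mathrm{sgn}(c_j)\sin(j\bar y)$.

Since $j\bar y\sim\mathcal N(jK_0\mu_y,1)$, we get
$$\mathbb E[\zeta\mid y]=e^{-1/2}\varphi(K_0\mu_y)/c_*=\mu_y.$$
Each trial thus accepts with probability $1/2$, and the accepted $y$ has exactly the required law.

The number of queries has $L^2$ norm at most $\sum_{t\ge0}2^{-t/2}(\mathbb Ej^4)^{1/2}=O(1)$. Let $K\ge K_0$ be an integer that bounds its first two moments.

**One stage.** Put $n_0=\lfloor\eta m^2/(2K^3\epsilon^2)\rfloor$ and $\ell=2Kn_0$. Since $\epsilon\ge1/(2m)$, we have $\ell\le m^4$.

A stage simulates one batch and posts the server's state. It aborts if it would exceed $\ell$ queries, and otherwise pads with zero queries. Every query has $\|a\|_\infty\le K\epsilon/(hm)$, so (1) holds.

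Apply Chebyshev's inequality to the martingale of centered query counts. On admissible inputs, a stage aborts with probability at most $1/(Kn_0)$. The total abort probability is at most $m/n_0=o(1)$. ∎

### A.2 Proof of Lemma 4

Fix a stage and a history, and let $M$ be the stage's message. Steps 1–4 prove that
$$\sum_i\chi^2(P_i^M\|P^M)\le\Gamma:=C\lambda S\log^3m.\tag{6}$$
In these steps, probabilities and expectations are under $P$.

Pad the stage so that $\ell=2^D$ with $D=O(\log m)$. Put $u_{s,i}=hb_{s,i}$. By (1) and (2), we have $\sum_su_{s,i}^2\le\eta$ and $u_{s,i}^2\le K^2/m$. Define
$$Y_i(s)=\sum_{r\le s}u_{r,i}g_r,\qquad\Lambda_i(s)=\exp\Big(Y_i(s)-\tfrac12\sum_{r\le s}u_{r,i}^2\Big).$$
Then $\Lambda_i:=\Lambda_i(\ell)$ is the likelihood ratio of the record. For a dyadic time interval $I$, write $\Delta_I$ for the increment of a process over $I$.

**Step 1: truncation.** Fix one dyadic level, and let $V=\sum_I(\Delta_IY_i)^2$ over its intervals. Attach independent random signs to these increments. By the Paley–Zygmund inequality, the signed sum has absolute value at least $\sqrt V/2$ with conditional probability at least $3/16$. For fixed signs, (5) applies to it with $v=\eta$. Hence
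$$\Pr[V>1]\le11e^{-1/(8\eta)}.$$

Let $\tau_i$ be the first time $s$ at which either $|Y_i(s)|>1$, or at some level the squared increments of $Y_i$ over the completed intervals sum to more than $1$. Set $\tau_i=\infty$ if there is no such time. By (5) and a union bound, $\Pr[\tau_i\le\ell]\le m^{-4}$.

Put $w_i(s)=\Lambda_i(s)\mathbf1\{s<\tau_i\}$, which lies in $[0,e]$. If $I$ ends before $\tau_i$, then
$$|\Delta_Iw_i|\le e\Big(|\Delta_IY_i|+\tfrac12\sum_{s\in I}u_{s,i}^2\Big).$$
At each level, at most one other interval has $\Delta_Iw_i\ne0$. So on every outcome,
$$\sum_{\text{all dyadic }I}(\Delta_Iw_i)^2=O(D).\tag{7}$$

**Step 2: linearization.** Let $Z_i=\sum_sw_i(s-1)u_{s,i}g_s$. The difference $\Lambda_i-1-Z_i$ is a sum of martingale increments. An increment with $s\le\tau_i$ has conditional variance
$$\Lambda_i(s-1)^2\big(e^{u_{s,i}^2}-1-u_{s,i}^2\big)\le e^2u_{s,i}^4.$$
The increments after $\tau_i$ contribute at most $\mathbb E[\Lambda_i^2\mathbf1\{\tau_i\le\ell\}]$. This is at most $e^{3\eta}m^{-2}$ by Cauchy–Schwarz, since $\mathbb E\Lambda_i^4\le e^{6\eta}$. Therefore
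$$\mathbb E(\Lambda_i-1-Z_i)^2=O(1/m).\tag{8}$$

**Step 3: $Z$ is sub-Gaussian.** Let $\theta$ be a unit vector, and let $\circ$ denote the entrywise product. Then
$$\langle\theta,Z\rangle=h\sum_s\langle\theta\circ w(s-1),b_s\rangle\,g_s.$$
The vector $w(s-1)$ is the all-ones vector $w(0)$ plus at most $D$ dyadic increments. By Cauchy–Schwarz, (2) and (7),
$$\sum_s\langle\theta\circ w(s-1),b_s\rangle^2\le(D+1)\,\lambda\Big(1+\sum_I|\theta\circ\Delta_Iw|^2\Big)=O(\lambda D^2).$$
So (5) applies to $\langle\theta,Z\rangle$ with $v=O(h^2\lambda D^2)=O(\lambda\log^3m)$.

**Step 4: one message.** Suppose that a value of $M$ has probability $q$. At that value, Jensen's inequality gives
$$\exp\big(t\langle\theta,\mathbb E[Z\mid M]\rangle\big)\le e^{t^2v/2}/q.$$
Optimizing over $t$ and $\theta$ gives $|\mathbb E[Z\mid M]|^2\le2v\ln(1/q)$. Since $M$ has $S$ bits, it follows that $\mathbb E|\mathbb E[Z\mid M]|^2\le2vS$.

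Finally, $\chi^2(P_i^M\|P^M)=\mathbb E(\mathbb E[\Lambda_i-1\mid M])^2$. Together with (8), this proves (6).

**Step 5: all stages.** Let $\chi_{t,i}$ be the $i$-th term of (6) at stage $t$, viewed as a function of $\Pi_{<t}$. Put $B_i=\sum_t\chi_{t,i}$. Every transcript satisfies $\sum_iB_i\le N\Gamma$.

Set $u=(N\Gamma/m)^{2/3}$; we may assume $u\le1$. Let $\widetilde P_i$ draw $M_t$ as $P_i$ does while $\sum_{t'\le t}\chi_{t',i}\le u$, and as $P$ does afterwards.

Under $P$, the squared likelihood ratio of $\widetilde P_i$ becomes a martingale after division by the product of $1+\chi_{t,i}$ over the stages that follow $P_i$. This product is at most $e^u$. Hence $\chi^2(\widetilde P_i\|P^\Pi)\le e^u-1\le2u$, and so $\mathrm{TV}(\widetilde P_i,P^\Pi)\le\sqrt{2u}/2$.

The laws $\widetilde P_i$ and $P_i^\Pi$ agree on $\{B_i\le u\}$. Therefore
$$\mathrm{TV}(P_i^\Pi,P^\Pi)\le\widetilde P_i[B_i>u]+\sqrt{2u}/2\le P[B_i>u]+\sqrt{2u}.$$
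The average over $i$ is at most $N\Gamma/(mu)+\sqrt{2u}\le3(N\Gamma/m)^{1/3}$. ∎

### A.3 Proof of Lemma 6

Fix the coins of all stages, and number all $N\ell$ queries consecutively. Let $\mathbf M$ be the matrix with rows $a_s^\top$. Let $FF^\top=I+\mathbf M\mathbf M^\top$ be the Cholesky factorization, with $F$ lower triangular. Row $s$ of $F^{-1}$ depends only on $a_1,\dots,a_s$, so it is predictable.

Both laws have the form $y=\mathbf Mz+h\mu+g$ with $\mu$ predictable. Under $H_i$ we have $\mu_s=b_{s,i}$, and under $T_i$ we have $\mu_s=a_{s,i}$.

Let $\phi$ be the standard Gaussian density. Given $z$, the density of $y$ is $\prod_s\phi(y_s-\langle a_s,z\rangle-h\mu_s)$. For a fixed $y$, both $\mathbf M$ and $\mu$ are fixed. Integrating out $z$ therefore gives the density
$$\prod_sF_{ss}^{-1}\phi(\omega_s),\qquad\omega=F^{-1}(y-h\mu).$$
Here $\omega_s$ equals $y_s/F_{ss}$ plus a predictable term. So $\omega_s$ is standard Gaussian given the past.

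Let $\omega$ be this sequence for $H_i$, and put $D_s=a_{s,i}-b_{s,i}$. Then
$$\ln\frac{dH_i}{dT_i}=-h\langle\omega,F^{-1}D\rangle+\frac{h^2}2D^\top(I+\mathbf M\mathbf M^\top)^{-1}D.$$
The first term has mean zero under $H_i$, because $F^{-1}D$ is bounded and predictable. By the ridge regression identity, the quadratic form equals $\min_w(|w|^2+|D-\mathbf Mw|^2)=\Phi_i$. ∎

### A.4 Proof of Lemma 7

For $0\le j\le J$, let $V_j$ be the span of all eigenvectors with eigenvalue greater than $L^{2j}$, taken over the matrices $A$ of all $NR$ records. Each matrix has trace at most $\delta m$. Hence
$$V_0\supseteq V_1\supseteq\dots\supseteq V_J,\qquad\dim V_j\le NR\,\delta m/L^{2j}.$$
Let $E_j$ be the orthogonal projection onto $V_j$, and set $W=\frac1J\sum_{j=1}^JE_j$. Then $\|W\|_F^2\le\dim V_1\le\delta m/J^2$.

Fix a record in the collection. Let $\mathbf a$ and $\mathbf f_j$ be the matrices with columns $a_s$ and $f_s^{\lambda_j}$. Then
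$$\sum_i\mathrm{err}_i(U,We_i)=\Big\|\frac1J\sum_{j=1}^J\big((I-E_j)\mathbf a-\mathbf f_j\big)\Big\|_F^2.$$
Split each summand into three parts:
$$(I-E_j)\mathbf a-\mathbf f_j=(I-E_{j-1})(\mathbf a-\mathbf f_j)+(E_{j-1}-E_j)(\mathbf a-\mathbf f_j)-E_j\mathbf f_j.$$

**First part.** We have $a_s-f_s^{\lambda_j}=A_s(\lambda_jI+A_s)^{-1}a_s$, and
$$A_s^2(\lambda_jI+A_s)^{-2}\preceq A_s/\lambda_j\preceq A/\lambda_j.$$
On unit vectors in $V_{j-1}^\perp$, the quadratic form of $A$ is at most $L^{2j-2}$. So $(I-E_{j-1})A_s(\lambda_jI+A_s)^{-1}$ has squared operator norm at most $1/L$. The first part thus has squared Frobenius norm at most $\delta m/L\le\delta m/J^2$.

**Third part.** By (2), we have $\mathbf f_j\mathbf f_j^\top\preceq\lambda_jI$. Hence
$$\|E_j\mathbf f_j\|_F^2\le\lambda_j\dim V_j\le NR\,\delta m/L=\delta m/J^2.$$

**Second part.** By (2), we also have $\mathbf f_j\mathbf f_j^\top\preceq\mathbf a\mathbf a^\top$. So the second part has norm at most $2\|(E_{j-1}-E_j)\mathbf a\|_F$. The projections $E_{j-1}-E_j$ have mutually orthogonal ranges. The sum of the second parts over $j$ therefore has squared norm at most $4\|\mathbf a\|_F^2\le4\delta m$.

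After averaging over $j$, the first and third parts each have norm at most $\sqrt{\delta m}/J$, and the second has norm at most $2\sqrt{\delta m}/J$. The triangle inequality finishes the proof. ∎

### A.5 Proof of Lemma 8

Given $(z,\Pi)$, the records are independent under both $P$ and $H_i$. This is because the law of a stage, including its vectors $b_s$, involves only $z$, the earlier messages and its own record. Let $\nu_t$ and $\nu_t^i$ be the conditional laws of $U_t$ under $P$ and $H_i$. With $\Lambda_i$ the likelihood ratio of stage $t$, their density ratio is
$$r=\frac{d\nu_t^i}{d\nu_t}=\frac{\Lambda_i}{\bar\Lambda_i},\qquad\bar\Lambda_i=\mathbb E_P[\Lambda_i\mid z,\Pi_{\le t}].$$

**Step 1: the ratio is rarely large.** Put $q_t=\nu_t^i[r>8]$. If $r>8$, then $\Lambda_i>2$ or $\bar\Lambda_i<1/4$.

Under either law, $\ln\Lambda_i$ is within $\eta/2$ of a martingale to which (5) applies with $v=\eta$. So $H_i[\Lambda_i>2]$ and $P[\Lambda_i<1/2]$ are both at most $2e^{-1/(8\eta)}$.

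If $\bar\Lambda_i<1/4$, then $\Lambda_i<1/2$ with conditional $P$-probability greater than $1/2$. Hence
$$H_i[\bar\Lambda_i<1/4]\le\tfrac14P[\bar\Lambda_i<1/4]\le\tfrac12P[\Lambda_i<1/2].$$
Altogether, $\mathbb E_{H_i}q_t\le1/m$.

**Step 2: a coupling.** Given $(z,\Pi)$, draw $R$ independent copies $G_{t,1},\dots,G_{t,R}$ from $\nu_t$ for each $t$. The conditional law of this collection $G$ does not depend on $i$. Let $W=W(G)$ be the matrix from Lemma 7.

Mark each copy independently with probability $r\mathbf1\{r\le8\}/8$. A copy is then marked with overall probability $(1-q_t)/8$. Given the set of marked indices, the marked copies are independent with law $\nu_t^i(\cdot\mid r\le8)$.

For each $t$, toss an independent coin with heads probability $1-q_t$, and define $U_t$ as follows.

- On heads, if at least $R/32$ copies are marked, let $U_t$ be a uniformly chosen marked copy.
- Otherwise the stage *fails*. Draw $U_t$ afresh, from $\nu_t^i(\cdot\mid r\le8)$ on heads and from $\nu_t^i(\cdot\mid r>8)$ on tails.

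Given $(z,\Pi)$, the resulting records are independent with laws $\nu_t^i$, as required.

A stage fails with conditional probability at most $2q_t+e^{-R/128}$. This is trivial when $q_t>1/2$, and follows from the Chernoff bound otherwise. So under $H_i$, some stage fails with probability at most $3N/m$.

**Step 3: averaging.** Taking $w=0$ and using (1) and (2) shows that $\Phi_i\le4N\delta$ always.

When no stage fails, we take $w=We_i$. Given $G$, each copy is selected with probability at most $32/R$. Therefore $\mathbb E[\Phi_i\mathbf1\{\text{no failure}\}\mid z,\Pi]\le\psi_i(z,\Pi)$, where
$$\psi_i=\min\bigg\{4N\delta,\ \mathbb E_G\Big[|We_i|^2+\frac{32}R\sum_{t=1}^N\sum_{k=1}^R\mathrm{err}_i(G_{t,k},We_i)\Big]\bigg\}.$$
The law of $G$ is the same for all $i$. Lemma 7 thus gives $\frac1m\sum_i\psi_i\le513N\delta/J^2$ for every $(z,\Pi)$.

Finally, since $0\le\psi_i\le4N\delta$,
$$\mathbb E_{H_i}\Phi_i\le\mathbb E_P\psi_i+4N\delta\Big(\mathrm{TV}\big(H_i^{z,\Pi},P^{z,\Pi}\big)+\frac{3N}m\Big).$$
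Averaging over $i$ and applying (4) proves the lemma. ∎
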